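# Understanding what Monte Carlo posterior predictive comparisons reward

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference methods are often ranked by the logarithm of a $K$-sample Monte Carlo estimate of the predictive posterior density. We ask which distribution wins this comparison when the model is correct and every distribution may compete. In linear regression, a point estimate is the global winner exactly when $K\le 1+1/\lambda$, where $\lambda$ is the leverage of the test data. For matched designs and a flat prior, $1/\lambda$ is the ratio of training size to test size. In general regular models, we locate the threshold to within an additive constant and show that it is proportional to the training size. Above it, the winner soft-thresholds the Bayesian correction to the plug-in prediction. Finally, for the isotropic Gaussian model in any fixed dimension, we determine the limiting winner at every polynomial sample budget. It passes through the successive Gauss quadrature rules of the posterior, with explicit thresholds between them. These effects occur even when the estimator has a very high signal-to-noise ratio.

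## 1 Introduction

Let $\pi(z)=p(z\mid\mathcal D)$ be the posterior given training data $\mathcal D$, and let $q$ be an approximation to it. Write $y$ for the observations in a test set $\mathcal D^*$. The predictive posterior density (PPD) and its usual estimator are
$$
m_q(y)=\int p(y\mid z)\,q(dz),\qquad R_K=\frac1K\sum_{k=1}^K p(y\mid z_k),\quad z_k\overset{\text{iid}}{\sim}q .
$$
Agrawal and Domke [1] showed that the signal-to-noise ratio (SNR) of $R_K$ can be exponentially small. They also found that the bias of $\log R_K$ affects methods unequally: on MovieLens, it inflated the gap between two variational families several-fold. This suggests treating $q$ as the unknown. If inference methods are selected for a high $\log R_K$, what are they being selected to approximate?

We study this in the setting most favorable to the posterior. The model is correct, so $y\sim m:=m_\pi$. Define
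$$
S_K(q)=\mathbb E\log R_K,
$$
with the expectation over $y$ and the samples. We call a maximizer of $S_K$ over all probability distributions a **winner**. The exact score $S_\infty(q)=\mathbb E\log m_q(y)$ is maximized by $\pi$, whereas $S_1$ is maximized by a point mass [2]. Our subject is what happens in between.

For example, take a normal mean with a flat prior, $n$ training points and one test point. The table gives the winner, centered at the posterior mean and measured in posterior standard deviations. The first row is exact, and the others hold as $n\to\infty$.

| Samples $K$ | Atoms | Shape away from the lower threshold |
|---|---|---|
| $K\le n+1$ | 1 | $0$ |
| $n$ to $3n^2$ | 2 | $\pm1$, equal weights |
| $3n^2$ to $10n^3$ | 3 | $0,\pm\sqrt3$, weights $\frac23,\frac16,\frac16$ |
| $10n^3$ to $35n^4$ | 4 | four-point Gauss–Hermite rule |

For a typical test point, $\mathrm{SNR}(R_K)$ under $\pi$ is of order $\sqrt{nK}$. An SNR diagnostic would therefore report nothing wrong in any row.

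The first contribution (Section 2) is the exact condition for a point estimate to win in linear regression, for every design, dimension and $K$.

The second contribution (Section 3) extends this to regular non-conjugate models. There we find the threshold and the predictive distribution of the winner above it.

The third contribution (Section 4) is the full sequence of transitions in the table, in every fixed dimension.

## 2 Analysis with linear regression

The score $S_K(q)$ is nondecreasing in $K$ [3], and the score of a point mass does not depend on $K$. Hence there is a **collapse threshold** $K_c$, possibly infinite, such that a point mass wins exactly when $K\le K_c$.

**Theorem 1.** *Let $p(y\mid z)=\mathcal N(y\mid Xz,\sigma^2I)$, where $X$ is the test design, and let $\pi=\mathcal N(\mu,\Sigma)$. Put $\lambda=\|X\Sigma X^\top\|_{\rm op}/\sigma^2>0$. Then the point mass $\delta_\mu$ is a winner if and only if $(K-1)\lambda\le1$, and*
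$$
K_c=\lfloor 1+1/\lambda\rfloor .
$$
*The "if" direction also holds when $\pi$ has mean $\mu$ and is proportional to a log-concave function times a Gaussian density with covariance $\Sigma$.*

The proof is in Appendix C. Spreading out $q$ improves its predictive distribution but increases the Jensen gap of $\log R_K$. A second-order expansion balances these effects at $(K-1)\lambda=1$. The theorem shows that this local calculation is exact globally: no multimodal, skewed or heavy-tailed competitor does better.

Suppose the training design $X_{\mathcal D}$ has full column rank and the designs match, meaning $X^\top X=\rho X_{\mathcal D}^\top X_{\mathcal D}$ with $\rho=|\mathcal D^*|/|\mathcal D|$. Then, for every log-concave prior, the posterior mean wins whenever
$$
K\le 1+|\mathcal D|/|\mathcal D^*|.
$$
Small test sets thus improve the SNR but make collapse harder to escape. The theorem also covers scoring test points separately and adding the results. If every test point has leverage at most $10^{-4}$, no method can beat the posterior mean in expected score with $10^4$ samples.

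### 2.1 The effect of dimension

With matched designs and a flat prior, whitening gives the **isotropic model**
$$
p(y\mid z)=\mathcal N(y\mid z,I_d),\qquad \pi=\mathcal N(0,\rho I_d). \tag{1}
$$
The part of the response orthogonal to the design is dropped, since it shifts all scores equally.

Once $K>1+1/\rho$, some distribution beats the point estimate. The posterior itself can need far more samples to do so.

**Proposition 2.** *In model (1),*
$$
S_K(\pi)-S_K(\delta_0)\le\log K-d\,c(\rho),\qquad c(\rho)=\log\Big(1+\frac\rho2\Big)-\frac{\rho(1+\rho)}{4+2\rho},
$$
*and $c(\rho)>0$ for $0<\rho\le1$.*

> **Example.** Take model (1) with $d=1065$ and $\rho=0.1$, the sizes of the MovieLens experiment in [1]. Under the exact score, the posterior beats its mean by $\frac d2(\rho-\log(1+\rho))\approx2.5$ nats. With $K=10^6$ samples, it loses to its mean by more than $10$ nats.

## 3 Analysis with regular models

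We now drop conjugacy. The test likelihood is fixed and the training size $n$ grows. Write $p_z=p(\cdot\mid z)$.

**Assumption 3.** *The parameter space $\Theta\subset\mathbb R^d$ is compact and convex. There are constants $c,C>0$, independent of $n$, such that:*

1. *$\log p(y\mid z)$ and its first three derivatives in $z$ are bounded in absolute value by $C$.*
2. *$\chi^2(p_z\,\|\,p_{z'})\ge c|z-z'|^2$ for all $z,z'\in\Theta$.*
3. *The posterior mean $\bar z$ is at distance at least $c$ from $\partial\Theta$, and $\int|z-\bar z|^2d\pi\le C/n$.*
4. *$\min_z\mathrm{KL}(m\,\|\,p_z)\ge c/n^2$.*

Conditions 1 and 2 hold, for example, in logistic regression with bounded random features whose second-moment matrix is nonsingular. There, $y$ includes the feature vector. Condition 3 is ordinary posterior concentration. Condition 4 says that Bayesian averaging improves on every plug-in prediction by its usual order $n^{-2}$ [4].

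Let $\hat z$ minimize $\mathrm{KL}(m\,\|\,p_z)$, so that $\delta_{\hat z}$ is the best point mass. In the Hilbert space $L^2(p_{\hat z})$, define
$$
\ell_z=\frac{p_z}{p_{\hat z}}-1,\qquad h_q=\frac{m_q}{p_{\hat z}}-1,\qquad h=h_\pi .
$$
Thus $h$ is the Bayesian correction to the plug-in prediction. Its norm is of order $1/n$. Put
$$
\theta=\sup_{z\ne\hat z}\frac{2\langle h,\ell_z\rangle}{\|\ell_z\|^2},\qquad
\mathcal C_K=\Big\{v:\ \langle v,\ell_z\rangle\le\frac{\|\ell_z\|^2}{2K}\ \text{ for all }z\in\Theta\Big\}.
$$

**Theorem 4.** *Under Assumption 3, the following hold as $n\to\infty$.*

*(i) We have $\theta\asymp1/n$ and $K_c=1/\theta+O(1)$.*

*(ii) If $K\asymp n$, every winner $q$ satisfies*
$$
\big\|h_q-(h-\mathrm{Proj}_{\mathcal C_K}h)\big\|=O(n^{-9/8}).
$$

Appendix D gives the proof. It also shows that $K_c\ge c'n$ holds without condition 4.

The map $h\mapsto h-\mathrm{Proj}_{\mathcal C_K}h$ is a form of soft thresholding. The closed convex set $\mathcal C_K$ contains the corrections that are not worth their Monte Carlo noise, and it shrinks like $1/K$. We have $h\in\mathcal C_K$ exactly when $K\le1/\theta$. In that range the whole correction is discarded, to leading order. For larger $K$ of order $n$, the winner keeps only the part that extends beyond $\mathcal C_K$.

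## 4 Analysis with polynomially many samples

How does the winner approach the posterior once $K$ is far above the threshold? We answer this for model (1).

A rotation-invariant distribution is determined by its **signed radius** $r=\pm|z|/\sqrt\rho$, where the sign is fair and independent of $z$. Under $\pi$, the density of $r$ is proportional to $|r|^{d-1}e^{-r^2/2}$. Its monic orthogonal polynomials are the generalized Hermite polynomials [5]. They satisfy $P_{i+1}=rP_i-\beta_iP_{i-1}$ with
$$
\beta_i=\begin{cases}i+d-1,& i\text{ odd},\\ i,& i\text{ even}.\end{cases}
$$

For $b_1,\dots,b_j\ge0$, form the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{b_1},\dots,\sqrt{b_j}$. Let $\nu(b_1,\dots,b_j)$ be its spectral measure at the first coordinate vector. In particular, $\nu(\beta_1,\dots,\beta_{j-1},0)$ is the $j$-point Gauss quadrature rule for the posterior law of $r$. Define
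$$
\kappa_j=2^{j-1}\,\frac{d(d+2)\cdots(d+2j-2)}{\beta_1\beta_2\cdots\beta_j}.
$$
The first values are $\kappa_1=1$, $\kappa_2=d+2$ and $\kappa_3=2(d+4)$. When $d=1$, $\kappa_j=\frac12\binom{2j}{j}$.

**Theorem 5.** *Fix $d,j\ge1$. In model (1), let $\rho\to0$ with $K\rho^{j-1}\to\infty$ and $K\rho^j\to\kappa\in[0,\infty)$. Eventually the winner exists, is unique and is rotation invariant. Its signed radius converges in distribution to*
$$
\nu\Big(\beta_1,\dots,\beta_{j-1},\ \beta_j\big(1-\kappa_j/\kappa\big)_+\Big),
$$
*where the last entry is $0$ if $\kappa=0$. The signed radius eventually takes exactly $j$ values if $\kappa<\kappa_j$, and exactly $j+1$ values if $\kappa>\kappa_j$.*

The proof is in Appendix E. The theorem says that the comparison switches on the recurrence coefficients of the posterior one at a time. The $j$th appears at $K\approx\kappa_j(|\mathcal D|/|\mathcal D^*|)^j$.

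For $j=1$, the limit is uniform on a sphere, and its covariance is $(1-1/\kappa)_+$ times the posterior covariance. For $K\approx\rho^{-\alpha}$ with $\alpha>0$ not an integer, the signed radius converges to the $\lceil\alpha\rceil$-point Gauss rule. In every one of these regimes, the winner lives on finitely many concentric spheres and is singular with respect to the posterior.

## 5 Discussion

**Conclusions.** Accurate PPD estimates do not guarantee a meaningful ranking. Even with a correct model and a high SNR, the number of samples must be comparable to the ratio of training size to test size before any representation of uncertainty is rewarded. In the Gaussian model, each further moment of even order costs another power of that ratio.

**Limitations.** The results concern expected scores and independent samples, and no experiments are reported. In Sections 3 and 4 the score differences are small in absolute terms. In Section 3 they are nonetheless of the same order as the entire benefit of Bayesian averaging. Theorem 4 excludes singular models such as neural networks. Theorem 5 assumes isotropy and keeps $d$ and $j$ fixed.

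**Related Works.** The functional $S_K$ is the negative of the multi-sample risk of Morningstar et al. [2], who discuss its optimizers at $K=1$ and $K=\infty$. To our knowledge, the thresholds and limits above are new. Appendix A discusses other connections.

## References

[1] A. Agrawal and J. Domke. Understanding and mitigating difficulties in posterior predictive evaluation. arXiv:2405.19747, 2024.

[2] W. Morningstar, A. Alemi and J. Dillon. PAC$^m$-Bayes: Narrowing the empirical risk gap in the misspecified Bayesian regime. AISTATS, 2022.

[3] Y. Burda, R. Grosse and R. Salakhutdinov. Importance weighted autoencoders. ICLR, 2016.

[4] F. Komaki. On asymptotic properties of predictive distributions. *Biometrika*, 1996.

[5] T. Chihara. *An Introduction to Orthogonal Polynomials*. Gordon and Breach, 1978.

[6] J. Domke and D. Sheldon. Importance weighting and variational inference. NeurIPS, 2018.

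[7] O. Gustafsson and M. Villani. Log predictive density score estimation in the presence of outliers. arXiv:2610.04748, 2026.

[8] Y. McLatchie, L. Sharrock, D. Frazier and J. Knoblauch. Gibbs representations of predictively oriented posteriors. arXiv:2610.01818, 2026.

[9] S. Deshpande, S. Ghosh, T. Nguyen and T. Broderick. Are you using test log-likelihood correctly? arXiv:2212.00219, 2022.

[10] C. Ferro. Fair scores for ensemble forecasts. *Q. J. R. Meteorol. Soc.*, 2014.

[11] L. Yu. Rényi resolvability, noise stability, and anti-contractivity. arXiv:2402.07660, 2024.

[12] Y. Wu and S. Verdú. The impact of constellation cardinality on Gaussian channel capacity. Allerton, 2010.

[13] J. Smith. The information capacity of amplitude- and variance-constrained scalar Gaussian channels. *Information and Control*, 1971.

[14] B. Lindsay. The geometry of mixture likelihoods: a general theory. *Ann. Statist.*, 1983.

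[15] G. Hargé. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probab. Theory Relat. Fields*, 2004.

## A Related Works

The bias of a log Monte Carlo average at a given sampling distribution is well studied [1, 3, 6, 7]. McLatchie et al. [8] bound the corresponding finite-particle bias for predictively oriented posteriors. Our results instead identify the distribution that maximizes the biased score.

Deshpande et al. [9] give examples in which test log-likelihood misranks posterior approximations. Their mechanism does not involve Monte Carlo error. In our setting the exact score ranks the posterior first, so all of the distortion comes from sampling. Weather forecasters know that a proper score can become improper when applied to a finite ensemble [10].

Maximizing $S_K$ amounts to choosing a random codebook for channel resolvability under the reverse KL divergence. Yu [11] determines the first-order value of such problems for product channels on finite alphabets with exponentially large codebooks. Wu and Verdú [12] find Gauss quadrature in the low-SNR limit of Gaussian channel capacity when the number of atoms is prescribed. In Theorem 5 there is no such constraint, and the objective selects the number of atoms.

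Certifying an optimal measure through its first variation, and counting its atoms through the zeros of that function, are classical methods [13, 14]. The correction $h$ is the one studied by Komaki [4].

## B Optimality conditions

In all our models the likelihood is positive and bounded, and $\mathbb E|\log p(y\mid z)|<\infty$ for each $z$. Let $K\ge2$. Fix a reference point $z_0$ and put $L_z=p(y\mid z)/p(y\mid z_0)$. For $q$ with $S_K(q)>-\infty$, define
$$
B=\frac1K\Big(1+\sum_{k<K}L_{z_k}\Big),\qquad g_q(z)=K\,\mathbb E\log\Big(1+\frac{L_z-1}{KB}\Big),\qquad z_k\overset{\text{iid}}\sim q .
$$

**Lemma 6.** *The distribution $q$ maximizes $S_K$ among distributions on a closed set $\Theta$ if and only if $g_q\le\int g_q\,dq$ on $\Theta$. In that case equality holds $q$-almost everywhere. All maximizers have the same predictive distribution.*

*Proof.* Let
$$
F(z)=\mathbb E\log\Big[\tfrac1K\Big(p(y\mid z)+\sum_{k<K}p(y\mid z_k)\Big)\Big].
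$$
Then $F$ is finite, $g_q=K(F-F(z_0))$ and $\int F\,dq=S_K(q)$. The score of $(1-t)q+t\delta_z$ is a polynomial in $t$ whose derivative at zero is $K(F(z)-S_K(q))$. This proves necessity, and almost-everywhere equality follows by integrating against $q$.

For sufficiency, use Frullani's formula $\log x=\int_0^\infty(e^{-s}-e^{-sx})\,ds/s$. Its integrand has the sign of $\log x$, and $R_K$ is bounded above, so we may exchange integrals:
$$
S_K(q)=\mathbb E\int_0^\infty\big(e^{-s}-\Lambda_q^K\big)\frac{ds}s,\qquad \Lambda_q=\int e^{-sp(y\mid z)/K}q(dz).
$$
Convexity gives $\Lambda_{q'}^K\ge\Lambda_q^K+K\Lambda_q^{K-1}(\Lambda_{q'}-\Lambda_q)$. Integrating yields $S_K(q')\le S_K(q)+\int g_q\,d(q'-q)$.

If $q$ and $q'$ are both maximizers, strict convexity of $x^K$ forces $\Lambda_q=\Lambda_{q'}$ for almost all $(y,s)$. Thus, for almost every $y$, the variable $p(y\mid z)$ has the same law under both, and hence the same mean. ∎

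For $q=\delta_{z_0}$ we have $B=1$. Therefore $\delta_{z_0}$ wins exactly when
$$
\mathbb E\log\big(1+(L_z-1)/K\big)\le0\quad\text{for all }z. \tag{2}
$$

## C Proofs for Theorem 1 and Proposition 2

**Lemma 7.** *Let $0<\varepsilon\le\frac12$, $\alpha=1-\varepsilon$ and $f(x)=\log(\alpha+\varepsilon e^x)$. If $v>0$ and $W\sim\mathcal N(-v/2,\,v/\alpha)$, then $\mathbb Ef(W)<0$.*

*Proof.* The density $\omega$ of $W$ satisfies $\omega(-x)=e^{\alpha x}\omega(x)$. Hence
$$
\mathbb Ef(W)=\int_0^\infty\omega(x)e^{\alpha x}\Phi(x)\,dx,\qquad\Phi(x)=e^{-\alpha x}f(x)+f(-x).
$$
Put $\Psi(x)=e^{\alpha x}\Phi'(x)=f'(x)-\alpha f(x)-e^{\alpha x}f'(-x)$. Then $\Phi(0)=\Psi(0)=0$. Direct calculation gives
$$
f''(x)-\alpha f'(x)=\frac{\varepsilon^2\alpha\, e^x(1-e^x)}{(\alpha+\varepsilon e^x)^2},
$$
and therefore
$$
\Psi'(x)=\varepsilon^2\alpha(e^x-1)\Big[\frac{e^{\alpha x}}{(\alpha e^x+\varepsilon)^2}-\frac{e^x}{(\alpha+\varepsilon e^x)^2}\Big].
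$$
For $x>0$ the bracket is negative, because $e^{\alpha x}<e^x$ and $\alpha e^x+\varepsilon\ge\alpha+\varepsilon e^x$. So $\Psi<0$ and $\Phi<0$ on $(0,\infty)$. ∎

**Proof of Theorem 1.** The best point mass is $\delta_\mu$, which settles $K=1$. For $K\ge2$, take $z_0=\mu$ and $\varepsilon=1/K$. Put
$$
Y=(y-X\mu)/\sigma,\qquad a=X(z-\mu)/\sigma,\qquad v=|a|^2 .
$$
The left side of (2) equals $\mathbb Ef(a^\top Y-v/2)$, which is zero if $v=0$. For Gaussian $\pi$, the variable $a^\top Y$ is a centered Gaussian with variance at most $(1+\lambda)v$.

The condition $(K-1)\lambda\le1$ is equivalent to $1+\lambda\le1/\alpha$. When it holds and $v>0$, convexity of $f$ and Lemma 7 give $\mathbb Ef(a^\top Y-v/2)\le\mathbb Ef(W)<0$. So $\delta_\mu$ wins.

When it fails, take $a$ along a top eigenvector of $X\Sigma X^\top$, which lies in the range of $X$. We have $f'(0)=\varepsilon$ and $f''(0)=\varepsilon\alpha$, and $f'''$ is bounded. Thus
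$$
\mathbb Ef(a^\top Y-v/2)=\frac{\varepsilon v}2\big(\alpha(1+\lambda)-1\big)+O(v^{3/2}),
$$
which is positive for small $v$. So $\delta_\mu$ does not win, and neither does any other point mass.

For the last statement we use Hargé's theorem [15]. If $\pi$ has mean $\mu$ and a log-concave density with respect to a Gaussian of covariance $\Sigma$, then for every convex $\varphi$,
$$
\int\varphi(z-\mu)\,d\pi\le\int\varphi\,d\mathcal N(0,\Sigma).
$$
Write $Y=X(z^*-\mu)/\sigma+\xi$ with $z^*\sim\pi$ and independent standard Gaussian $\xi$. Applying the theorem conditionally on $\xi$ bounds the left side of (2) by its value in the Gaussian case. ∎

**Proof of Proposition 2.** Take $z_0=0$. Since $\sum_kL_{z_k}\le(\sum_kL_{z_k}^{1/2})^2$, Jensen's inequality gives
$$
S_K(\pi)-S_K(\delta_0)\le\log K+2\,\mathbb E\log\int L_z^{1/2}d\pi .
$$
The integral equals $(1+\rho/2)^{-d/2}\exp\big(\rho|y|^2/(8+4\rho)\big)$, and $\mathbb E|y|^2=d(1+\rho)$. This proves the bound. For $0<\rho\le1$,
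$$
\log(1+\rho/2)\ge\frac{2\rho}{4+\rho}>\frac{\rho(1+\rho)}{4+2\rho}. \qquad ∎
$$

## D Proof for Theorem 4

All ratios between mixtures of the $p_z$ lie in a fixed compact subinterval of $(0,\infty)$. Their KL divergences are therefore comparable to their squared $L^2$ distances. Also, $\|\ell_z\|\asymp|z-\hat z|$ and $\|\ell_z\|_\infty=O(|z-\hat z|)$.

Taylor expansion about $\bar z$ gives $m/p_{\bar z}=1+O(1/n)$ uniformly in $y$. Since $\hat z$ does at least as well as $\bar z$, condition 2 gives $|\hat z-\bar z|=O(1/n)$. Thus $\hat z$ is interior, and its first-order condition holds. We conclude that
$$
\|h\|_\infty=O(1/n),\qquad\langle h,\nabla\ell_{\hat z}\rangle=0, \tag{3}
$$
where $\nabla\ell_{\hat z}$ is the gradient in $z$ at $\hat z$.

**Part (i).** By (3), $\langle h,\ell_z\rangle=O(|z-\hat z|^2/n)$, so $\theta\le C/n$. On the other hand, $h=\int\ell_z\,d\pi$ gives
$$
2\|h\|^2\le\theta\int\|\ell_z\|^2d\pi .
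$$
The integral is $O(1/n)$, and $\|h\|^2\ge\mathrm{KL}(m\,\|\,p_{\hat z})\ge c/n^2$. Hence $\theta\asymp1/n$.

Uniformly in $z$ and $K\ge2$,
$$
K\,\mathbb E\log(1+\ell_z/K)=\langle h,\ell_z\rangle-\frac{\|\ell_z\|^2}{2K}\big(1+O(K^{-1}+n^{-1})\big).
$$
By (2), $\delta_{\hat z}$ wins if $K\theta\le1-C(K^{-1}+n^{-1})$. It does not win if $K\theta>1+C(K^{-1}+n^{-1})$. Apply these two statements at $K=\lfloor1/\theta-C'\rfloor$ and $K=\lceil1/\theta+C'\rceil$ with $C'$ large. This proves (i). The first statement and $\theta\le C/n$ also give $K_c\ge c'n$ without condition 4.

**Part (ii).** We replace the score by a quadratic functional and then solve the quadratic problem.

*Step 1: reduction.* Define
$$
\mathcal E(q)=S_\infty(\pi)-S_K(q),\qquad Q(q)=\frac12\|h_q-h\|^2+\frac1{2K}\int\|\ell_z\|^2dq .
$$
Both attain their minima by weak compactness. With $H=K^{-1}\sum_k\ell_{z_k}$, we have $\mathcal E(q)=\mathbb E\,\mathrm{KL}(m\,\|\,(1+H)p_{\hat z})$. This is comparable to
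$$
\mathbb E\|H-h\|^2=\|h_q-h\|^2+\frac1K\Big(\int\|\ell_z\|^2dq-\|h_q\|^2\Big).
$$
Suppose that either $\mathcal E(q)$ or $Q(q)$ is $O(n^{-2})$. Then $\|h_q\|=O(1/n)$ and $s:=\int|z-\hat z|^2dq=O(1/n)$. It follows that $\|h_q-h\|_\infty=O(n^{-1/2})$. Moreover, for each $y$,
$$
\mathbb E(H-h_q)^4\le C\big(s/K^3+s^2/K^2\big)=O(n^{-4}).
$$
Consequently $\mathbb E\int|H-h|^3p_{\hat z}=O(n^{-5/2})$. A second-order expansion of the KL divergence now gives $|\mathcal E(q)-Q(q)|=O(n^{-5/2})$.

Both functionals are $O(n^{-2})$ at $\delta_{\hat z}$. The estimate therefore applies to any winner $q^*$ and any minimizer $q^\circ$ of $Q$. Expanding the quadratic $Q$ about its minimizer,
$$
\tfrac12\|h_{q^*}-h_{q^\circ}\|^2\le Q(q^*)-Q(q^\circ)=O(n^{-5/2}). \tag{4}
$$

*Step 2: a variational inequality.* Put $v=h-h_{q^\circ}$, so $\|v\|=O(1/n)$. Optimality of $q^\circ$ says that, for every $z$,
$$
\langle v,\ell_z\rangle-\frac{\|\ell_z\|^2}{2K}\le\gamma:=\langle v,h_{q^\circ}\rangle-\frac1{2K}\int\|\ell_{z'}\|^2q^\circ(dz'). \tag{5}
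$$
Taking $z=\hat z$ shows $\gamma\ge0$, and Cauchy–Schwarz shows $\gamma=O(n^{-2})$. For $f\in\mathcal C_K$, integrate its defining inequalities against $q^\circ$ to obtain
$$
\langle h-v,f-v\rangle\le-\gamma\le0. \tag{6}
$$

*Step 3: $v$ is close to $\mathcal C_K$.* Taking $z=\hat z\pm n^{-1/2}e_i$ in (5) gives $\langle v,\nabla\ell_{\hat z}\rangle=O(n^{-3/2})$. By condition 2, the Gram matrix of the components of $\nabla\ell_{\hat z}$ is bounded below. Subtracting from $v$ its projection on their span therefore gives $v'\perp\nabla\ell_{\hat z}$ with $\|v-v'\|=O(n^{-3/2})$.

Let $T(z)=2K\langle v',\ell_z\rangle/\|\ell_z\|^2$. For $|z-\hat z|\ge n^{-1/4}$, inequality (5) gives $T(z)\le1+O(n^{-1/4})$. For unit vectors $e$, Taylor expansion gives, uniformly,
$$
T(\hat z+te)=\frac{K\langle v',\partial_e^2\ell_{\hat z}\rangle}{\|\partial_e\ell_{\hat z}\|^2}+O(t).
$$
Comparing with $t=n^{-1/4}$ extends the bound on $T$ to all smaller $t$. Hence $v''=v'/(1+Cn^{-1/4})$ lies in $\mathcal C_K$, and $\|v-v''\|=O(n^{-5/4})$.

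*Step 4: conclusion.* Let $P=\mathrm{Proj}_{\mathcal C_K}h$. Then $\langle h-P,v''-P\rangle\le0$. Since $0\in\mathcal C_K$, we also have $\|h-P\|=O(1/n)$. So $\langle h-P,v-P\rangle\le O(n^{-9/4})$. Adding (6) with $f=P$ gives $\|v-P\|^2=O(n^{-9/4})$. Together with (4), this proves (ii). ∎

## E Proof for Theorem 5

We first solve the problem restricted to the unit ball. Lemma 6 then shows that its solution wins among all distributions. It suffices to prove the conclusions along some subsequence of every given sequence, so we pass to subsequences freely.

**Notation.** Put $N=j+1$. The hypotheses imply $K\to\infty$, $K\rho^N\to0$ and $\rho\log K\to0$. Take $z_0=0$, so $L_z=e^{z^\top y-|z|^2/2}$. We write $z^{(1)}$ for the first coordinate of $z$.

Let $q$ maximize $S_K$ among distributions on the closed unit ball. It exists by weak compactness. It is unique by Lemma 6 and the injectivity of Gaussian convolution, so it is rotation invariant. Define
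$$
g=g_q,\qquad u=\int L_z\,dq,\qquad w=\int L_z\,d\pi,\qquad s=\int|z|^2dq,
$$
$$
M_k=\int(z^{(1)})^{2k}\,d(\pi-q),\qquad\Delta=\rho^N+\max_{1\le k\le N}|M_k| .
$$
Let $\mathbb E_0$ denote expectation under $y\sim\mathcal N(0,I)$, so that $\mathbb E[\,\cdot\,]=\mathbb E_0[w\,\cdot\,]$. We write $O^*(\epsilon)$ for a quantity bounded in absolute value by $C\epsilon\,e^{C|y|+C\rho|y|^2}$. For small $\rho$, such a quantity has expectation $O(\epsilon)$.

### Step 1: expansion of the first variation

On the unit ball, $e^{-|y|-1/2}\le L_z\le e^{|y|}$. So $u^{\pm1}$ and $B^{\pm1}$ are $O^*(1)$. Since $q$ is centered, $u=1+O^*(s)$. Similarly $w=1+O^*(\rho)$.

Given $y$, the mean of $B-u$ is $(1-u)/K$, and its variance is at most $K^{-1}\int(L_z-1)^2dq$. Both are $O^*(s/K)$. Taylor expansion about $u$ gives
$$
\mathbb E[B^{-1}\mid y]=u^{-1}+O^*(s/K),\qquad\mathbb E[B^{-2}\mid y]=1+O^*(s). \tag{7}
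$$

Put $x=(L_z-1)/(KB)$ and use
$$
\log(1+x)=x-\frac{x^2}2+x^3\int_0^1\frac{t^2\,dt}{1+tx}.
$$
On any fixed ball $|z|\le A$, the variable $x$ and its $z$-derivatives are $O^*(1/K)$, and $(1+tx)^{-1}=O^*(1)$. We also have $\mathbb E_0L_z=1$ and $\mathbb E_0L_zL_{z'}=e^{z^\top z'}$. Therefore
$$
g(z)=\mathbb E_0\Big[(L_z-1)\frac{w-u}u\Big]-\frac{e^{|z|^2}-1}{2K}+O\Big(\frac{s+\rho}K+\frac1{K^2}\Big), \tag{8}
$$
with the error measured in the $C^{2N+1}$ norm on that ball.

### Step 2: the moments match to order $1/K$

Let $\pi'$ be the rotation-invariant law whose signed radius is the $(N+1)$-point Gauss rule. It has the same moments as $\pi$ up to degree $2N$. For small $\rho$, it is supported in the unit ball. Put $w'=\int L_z\,d\pi'$.

For smooth $f$ on the unit ball,
$$
\Big|\int f\,d(\pi'-q)\Big|\le C\Delta\|f\|_{C^{2N}}. \tag{9}
$$
To see this, expand $f$ to degree $2N-1$. By rotation invariance, each monomial contributes either zero or a fixed multiple of some $M_k$. The remainder is controlled by $\int|z|^{2N}d(\pi'+q)\le C\Delta$.

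In particular, $w'-u=O^*(\Delta)$. On all of $\mathbb R^d$, the Taylor remainder of $L_z$ is at most $C|z|^{2N}(1+|y|+|z|)^{2N}e^{|z||y|}$. Integrating it against $\pi+\pi'$, using $|z||y|\le|z|^2/(4\rho)+\rho|y|^2$, gives $w-w'=O^*(\rho^N)$.

Lemma 6 gives $\int g\,d(\pi'-q)\le0$. Insert (8), and apply (9) to its last two terms. This gives $\mathbb E_0[(w'-u)(w-u)/u]\le C\Delta/K$, and hence
$$
\mathbb E_0\frac{(w-u)^2}u\le C\Delta\,(K^{-1}+\rho^N).
$$
The Hermite polynomials satisfy $M_k=\mathbb E_0[\mathrm{He}_{2k}(y^{(1)})(w-u)]$. By Cauchy–Schwarz, $M_k^2$ is at most a constant times the left side above. Since $\rho^N=o(1/K)$, we conclude that
$$
\Delta=O(1/K),\qquad w-u=O^*(1/K),\qquad s\to0. \tag{10}
$$

Define the even function $G(t)=Kg(te_1)$. By (8) and (10), it is bounded in $C^{2N+1}[-A,A]$ for each $A$. In that norm,
$$
G(t)=K\int e^{tz^{(1)}}d(\pi-q)-\tfrac12(e^{t^2}-1)+o(1). \tag{11}
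$$
Differentiate $2N$ times. The contribution of $\pi$ is $O(K\rho^N)=o(1)$, and that of $q$ is nonpositive. The term $-\frac12(e^{t^2}-1)$ contributes at most $-(2N)!/(2\cdot N!)$. So, eventually,
$$
G^{(2N)}\le-1\quad\text{on }[-A,A]. \tag{12}
$$
Pass to a subsequence along which $G\to G_\infty$ in $C^{2N}$ on compact sets. Note that $G(0)=G_\infty(0)=0$.

### Step 3: counting atoms

Let $\mathcal S\subset[-1,1]$ be the support of $t=\pm|z|$ under $q$. By Lemma 6 and continuity, every point of $\mathcal S$ attains $\gamma:=\max_{[-1,1]}G\ge0$.

We claim that, for each $\eta\in(0,1)$, the set $\mathcal S\cap[-\eta,\eta]$ eventually has at least $j$ points.

By (10) and $K\rho^{j-1}\to\infty$, the moments of $r=t/\sqrt\rho$ up to order $2j-2$ converge to their posterior values. The limiting Hankel matrix is positive definite. Hence every monic polynomial $P$ of degree $j-1$ satisfies $\mathbb E_qP(t)^2\ge c\rho^{j-1}$.

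If the claim failed, we could choose such a $P$ that vanishes on $\mathcal S\cap[-\eta,\eta]$ and has all its roots in $[-1,1]$. Then
$$
\mathbb E_qP(t)^2\le4^{j-1}\eta^{-2N}\int|z|^{2N}dq=O(1/K)=o(\rho^{j-1}),
$$
a contradiction. This proves the claim.

Each of these $j$ points is at least a double zero of $G-\gamma$. By Rolle's theorem, every derivative of $G-\gamma$ of order $0,\dots,2j-1$ vanishes somewhere in $[-\eta,\eta]$. Since $\eta$ is arbitrary, $\gamma\to0$ and $G_\infty^{(i)}(0)=0$ for $i<2j$.

It follows that $G_\infty\le0$ on $[-1,1]$, which forces $G_\infty^{(2j)}(0)\le0$. Evenness gives $G_\infty^{(2j+1)}(0)=0$. Taylor's theorem and (12) now yield
$$
G_\infty(t)\le-t^{2N}/(2N)!\quad\text{for all }t\in\mathbb R. \tag{13}
$$
Thus $\mathcal S$ shrinks to the origin, and eventually all its points are at least double zeros of $G-\gamma$. By (12), there are at most $2N$ zeros counted with multiplicity. Therefore
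$$
|\mathcal S|\in\{j,\ j+1\}.
$$
Pass to a subsequence on which $|\mathcal S|$ is constant. If it equals $j+1$, the same use of Rolle's theorem gives $G_\infty^{(2j)}(0)=0$.

### Step 4: removing the restriction to the ball

Since $\int g\,dq=\gamma/K\ge0$, it suffices by Lemma 6 to show that $g(z)\le0$ for $|z|\ge1$. For any fixed $A$, inequality (13) covers $1\le|z|\le A$. Two ranges remain. The constants below do not depend on $A$.

*The range $3\le A\le|z|\le\sqrt{48\log K}$.* With $x$ as in Step 1,
$$
g(z)=\mathbb E_0\big[(L_z-1)\big(w\,\mathbb E[B^{-1}\mid y]-1\big)\big]-K\,\mathbb E[x-\log(1+x)].
$$
By (7) and (10), $w\,\mathbb E[B^{-1}\mid y]-1=O^*(1/K)$. Weighting by $L_z$ shifts the Gaussian by $z$, and $\rho|z|^2\to0$ in this range. So the first term is at most $e^{C|z|}/K$.

The integrand $x-\log(1+x)$ is nonnegative, and it is at least $\frac14\min(x,x^2)$ when $x\ge0$. The event $|y-z|\le1$ has probability at least $e^{-|z|^2/2-C|z|}$. On this event, $x\ge e^{|z|^2/2-C|z|}/K$. Consequently
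$$
Kg(z)\le e^{C|z|}-e^{-C|z|}\min\big(K,e^{|z|^2/2}\big)\le e^{C|z|}-e^{|z|^2/48-C|z|}.
$$
This is negative once $A$ is a large enough constant.

*The range $|z|^2\ge48\log K$.* Let $U=\sum_{k<K}L_{z_k}$. Then
$$
g(z)/K=\mathbb E\log(1+L_z/U)-\mathbb E\log(1+1/U).
$$
Restricting to $|y|\le1$ shows that the second expectation is at least $c/K$. For the first, use $\log(1+x)\le\sqrt x$, the bound $U\ge e^{-|y|-1/2}$ and Hölder's inequality. For $\rho\le\frac14$, these give
$$
\mathbb E\log(1+L_z/U)\le C\big(\mathbb EL_z^{2/3}\big)^{3/4}\le Ce^{-|z|^2/24}\le CK^{-2}.
$$
So $g(z)<0$ for large $K$.

Hence $q$ is a winner among all distributions. It is the only one, by Lemma 6 and the injectivity of Gaussian convolution.

### Step 5: identifying the limit

Put $\zeta=2\,j!\,KM_j/(2j)!$. By (11),
$$
G^{(2j)}(0)=\frac{(2j)!}{2\cdot j!}(\zeta-1)+o(1).
$$
Step 3 therefore shows that $\zeta\to\zeta_\infty\le1$, with $\zeta_\infty=1$ if $|\mathcal S|=j+1$.

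The signed radius under $q$ is symmetric and has $j$ or $j+1$ atoms. Its law is thus $\nu(b_1,\dots,b_j)$, where $b_j=0$ exactly when $|\mathcal S|=j$. Expanding powers of the tridiagonal matrix shows that its moment of order $2i$ is $b_1\cdots b_i$ plus a fixed polynomial in $b_1,\dots,b_{i-1}$. The same formula holds under $\pi$ with the $\beta_i$. The moment convergence in Step 3 then gives $b_i\to\beta_i$ for $i<j$.

For a rotation-invariant law,
$$
\mathbb E|z|^{2j}=\frac{d(d+2)\cdots(d+2j-2)}{(2j-1)!!}\,\mathbb E(z^{(1)})^{2j}.
$$
Subtract the moments of order $2j$ of the two signed radii, and use $(2j)!/j!=2^j(2j-1)!!$. The result is
$$
\frac{b_1\cdots b_j}{\beta_1\cdots\beta_j}=1-\frac{\zeta\,\kappa_j}{K\rho^j}+o(1).
$$

- If $|\mathcal S|=j$, the left side is zero. Hence $\kappa=\zeta_\infty\kappa_j\le\kappa_j$.
- If $|\mathcal S|=j+1$, the left side is positive and $\zeta\to1$. Hence $\kappa\ge\kappa_j$ and $b_j\to\beta_j(1-\kappa_j/\kappa)$.

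In both cases $b_j\to\beta_j(1-\kappa_j/\kappa)_+$, and when $\kappa\ne\kappa_j$ only one case can occur. The spectral measure depends continuously on the entries of the matrix, which completes the proof. ∎
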